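\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Sample Complexity of Mean-Variance Analysis\\ in Bayesian Optimization under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy evaluations are needed to trade off the mean and the standard deviation of a blackbox function with an uncontrollable random input. Existing guarantees depend on the information gain of the joint input space. We give an algorithm that, for any bounded continuous kernel, solves the multi-task, multi-objective and constrained problems to accuracy $\epsilon$ with $\tilde O((K+\sqrt{KD})/\epsilon^2)$ evaluations. Here $K$ is an effective number of designs and $D$ is an effective dimension of the function. For Mat\'ern kernels we prove a lower bound that matches up to logarithmic factors, for every smoothness, all dimensions and every bounded environmental density. The minimax exponent is always smaller than the one given by the information gain, and non-adaptive sampling cannot attain it.
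\end{abstract}

\section{Introduction}

A good design should perform well on average and vary little when its environment changes. Iwazaki, Inatsu and Takeuchi~\cite{IIT} formulated this as mean-variance analysis in Bayesian optimization (MVA-BO). An unknown function $f(x,w)$ in a reproducing kernel Hilbert space (RKHS) depends on a design $x\in\mathbb R^{d_1}$, which the learner chooses, and an environment $w\in\mathbb R^{d_2}$, which is random. The objectives are the mean and the negative standard deviation of $f(x,w)$ over $w$.

Theorems 4.1 and 4.2 of \cite{IIT} show that $T$ evaluations give accuracy $\tilde O((\gamma_T^2/T)^{1/4})$, both for a weighted sum of the objectives and for their Pareto set. Here $\gamma_T$ is the maximum information gain of the joint input $(x,w)$, and $\tilde O$ hides logarithmic factors. The sharpest analyses of ordinary BO give accuracy $\tilde O(\sqrt{\gamma_T/T})$, and we take this stronger rate as the benchmark.

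We show that MVA-BO can be solved faster than the benchmark, and we determine its exponent for Mat\'ern kernels. For smoothness $\nu>0$ and $d=d_1+d_2$, put
\begin{equation}\label{eq:kappa}
\kappa_1=\frac{2d_1}{2\nu+d_2},\qquad
\kappa_2=\frac{2d}{2\nu+d},\qquad
\kappa=\max\Bigl\{\kappa_1,\frac{\kappa_1+\kappa_2}{2}\Bigr\}.
\end{equation}
The minimax number of evaluations is $\tilde\Theta(\epsilon^{-2-\kappa})$. Table~\ref{tab} compares the exponents.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & Exponent of $1/\epsilon$ & Example\\
\hline
Guarantee of \cite{IIT}, for $2\nu>d$ & $4(2\nu+d)/(2\nu-d)$ & $20$\\
Benchmark $\sqrt{\gamma_T/T}$ & $2+d/\nu$ & $3.33$\\
Non-adaptive lower bound (this paper) & $2+(2d_1+d_2)/(2\nu+d_2)$ & $2.75$\\
Minimax (this paper) & $2+\kappa$ & $2.65$\\
\hline
\end{tabular}
\caption{Sample complexity for Mat\'ern kernels and a bounded density. The example is $\nu=3/2$, $d_1=d_2=1$.}\label{tab}
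\end{table}

The algorithm does not learn $f$ to accuracy $\epsilon$. It multiplies independent estimates of $f$ with two different regularization levels. This gives a lower confidence bound on the standard deviation that is valid at every design and tight at most designs. It then verifies a few random designs and uses them to discard a constant fraction of the others on average.

\paragraph{Related Work}
The closest work besides \cite{IIT} is that of Inatsu et al.~\cite{ITHIT}, who treat general risk measures, and of Inatsu~\cite{Inatsu}, who randomizes the confidence parameter under a Gaussian process prior. Both bound the standard deviation through pointwise confidence intervals for $f$, and their guarantees depend on the joint $\gamma_T$. For ordinary kernel bandits, the benchmark rate is attained in \cite{Vakili,CJK}. Scarlett et al.~\cite{SBC} prove a matching Mat\'ern lower bound by hiding a bump, and Ma and Scarlett~\cite{MS} show that $\sqrt{T\gamma_T}$ is the optimal cumulative regret for general kernels, up to logarithms.

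Several of our tools are borrowed. A norm is known to be easier to estimate than the function itself, and lower bounds for this use random signs \cite{Ingster,LNS}. Kong et al.~\cite{KVB} obtain a related square-root dependence on dimension for value estimation in linear contextual bandits, with a lower bound for adaptive sampling. Maiti et al.~\cite{MXJ} use norm estimation to gain from adaptivity in linear bandits. Our variance estimator has the doubly robust, cross-fitted form of Newey and Robins~\cite{NR}; the tuning of its factors is studied in \cite{MM}. Ridge estimation with a known design covariance and robust averaging follows Camilleri et al.~\cite{CJK}. Pruning by random pivots is the idea of Hoare's selection algorithm. Our contributions are the $K+\sqrt{KD}$ guarantee for optimization, the joint verification of a whole Pareto front within that budget, and the two-scale lower bound.

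\section{Preliminaries}

\subsection{Problem Setup}
We use the setting of \cite{IIT}. The design set $\X\subset\mathbb R^{d_1}$ is finite, $\Omega\subset\mathbb R^{d_2}$ is compact, and $p$ is a known distribution on $\Omega$. The kernel $k$ on $\X\times\Omega$ is continuous, with $k(z,z)\le1$. Its RKHS $\Hk$ contains $f$, and $\|f\|_{\Hk}\le B$ for a known $B$. In particular $|f|\le B$.

At step $t$ the learner chooses $x_t$. It then sees $w_t\sim p$ and $y_t=f(x_t,w_t)+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$ is known. The variables $w_t$ and $\eta_t$ are independent of each other, of $x_t$ and of the past.

\paragraph{Models}
Let $\phi(z)=k(z,\cdot)$. Define $S_x,A_x:\Hk\to L^2(p)$ by
\[
S_xg=g(x,\cdot),\qquad A_xg=g(x,\cdot)-\E_w\,g(x,w).
\]
Thus $A_x$ is $S_x$ followed by an orthogonal projection. For a distribution $\pi$ on $\X$, put
\[
\Sigma_x=S_x^*S_x=\E_w[\phi(x,w)\otimes\phi(x,w)],\qquad
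\Sigma_\pi=\sum_x\pi(x)\Sigma_x .
\]
These operators are positive and have trace at most one. We write $\preceq$ for the order on self-adjoint operators and identify a scalar with that multiple of the identity.

\subsection{Objective Functions and Optimization Goal}
The standard deviation at $x$ is $\rho(x)=\|A_xf\|\le B$. The objectives are $F_1(x)=\E_wf(x,w)$ and $F_2(x)=-\rho(x)$, and $F=(F_1,F_2)$.

\paragraph{Multi-task Optimization Scenario}
For $\alpha\in[0,1]$ let $G_\alpha=\alpha F_1+(1-\alpha)F_2$. A design $\hat x$ is \emph{$\epsilon$-accurate} if $G_\alpha(\hat x)\ge\max_xG_\alpha(x)-\epsilon$.

\paragraph{Multi-objective Optimization Scenario}
A set $\hat\Pi\subset\X$ is an \emph{$\epsilon$-accurate Pareto set} if:
\begin{itemize}
\item[(P1)] no $\hat x\in\hat\Pi$ and $x\in\X$ satisfy $F_i(x)>F_i(\hat x)+\epsilon$ for both $i=1,2$;
\item[(P2)] for every $x\in\X$, some $\hat x\in\hat\Pi$ satisfies $F_i(x)\le F_i(\hat x)+\epsilon$ for both $i=1,2$.
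\end{itemize}
This is the definition in \cite{IIT} with $\epsilon_1=\epsilon_2=\epsilon$.\footnote{The first condition there asks for a boundary point of the dominated region below $F(\hat x)+(\epsilon,\epsilon)$. If (P1) holds, the latter point is not interior, so the segment joining it to $F(\hat x)$ meets the boundary. If (P1) fails at $\hat x$, every point below it is interior. The second condition there is (P2) for Pareto optimal $x$, which implies (P2) for all $x$.} For unequal tolerances take $\epsilon=\min\{\epsilon_1,\epsilon_2\}$, as the bound of \cite{IIT} does.

\section{Proposed Method}

The method depends on two complexity measures. For $\lambda>0$ let
\begin{align*}
K(\lambda)&=\min\{K\ge1:\ \text{some $\pi$ satisfies }\Sigma_x\preceq K\Sigma_\pi+\lambda\text{ for all }x\in\X\},\\
D(\lambda)&=\max\Bigl\{1,\ \max_\pi\tr\bigl(\Sigma_\pi(\Sigma_\pi+\lambda)^{-1}\bigr)\Bigr\}.
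\end{align*}
The second is the usual effective dimension. The first is an effective number of designs. Taking $\pi$ uniform gives $K(\lambda)\le|\X|$, however complicated the dependence on $w$ is. Both are determined by $k$, $\X$ and $p$.

Fix $\epsilon\in(0,B]$ and $\delta\in(0,1)$, and set
\begin{gather*}
u=\frac{\epsilon}{20},\quad H=1+\ln\Bigl(\frac Bu+4\Bigr),\quad
\lambda=\frac{u^2}{B^2H},\quad K=K(\lambda),\quad D=D(\lambda),\\
V=B^2+\sigma^2,\qquad
n=\Bigl\lceil\frac{25V(K+\sqrt{KD})}{u^2}\Bigr\rceil,\qquad
L=\Bigl\lceil4\ln\frac{2|\X|}{\delta}\Bigr\rceil .
\end{gather*}
Note that $H>4$. Let $m$ be the least odd integer with $m\ge8\ln(2(2L+1)|\X|/\delta)$.

Let $\pi_K$ attain $K(\lambda)$, and let $\pi_D$ maximize $\ln\det(1+\Sigma_\pi/\lambda)$. The derivative of this function at $\pi_D$ towards the point mass at $x$ is $\tr((\Sigma_x-\Sigma_{\pi_D})(\Sigma_{\pi_D}+\lambda)^{-1})\le0$. This gives the Kiefer--Wolfowitz inequality
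\begin{equation}\label{eq:KW}
\tr\bigl(\Sigma_x(\Sigma_{\pi_D}+\lambda)^{-1}\bigr)\le D(\lambda)\qquad(x\in\X).
\end{equation}

\subsection{Confidence Bounds of Objective Functions}
Given $\pi$ and $\lambda'>0$, evaluate $n$ designs drawn independently from $\pi$ and form
\[
\hat f[\pi,\lambda']=(\Sigma_\pi+\lambda')^{-1}\frac1n\sum_{t=1}^ny_t\,\phi(x_t,w_t).
\]
A \emph{fine estimate} is a copy of $\hat f[\pi_K,\lambda/K]$. For a distribution $q$ on $\X$, a \emph{coarse estimate} is a copy of $\hat f[(q+\pi_K+\pi_D)/3,\lambda]$. Every copy uses fresh evaluations.

For the mean, take $m$ fine estimates and let $\hat F_1(x)$ be the median of their averages over $w\sim p$ at $x$.

For the standard deviation, take one fine estimate $\hat f_0$ and two coarse estimates $\hat f_1,\hat f_2$, and put
\begin{equation}\label{eq:Q}
Q(x)=\langle A_x\hat f_1+A_x\hat f_2,\,A_x\hat f_0\rangle-\langle A_x\hat f_1,\,A_x\hat f_2\rangle .
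\end{equation}
The procedure $\mathrm{SD}(q)$ takes the pointwise median $\bar Q$ of $m$ independent copies of $Q$ and returns $r(x)=\sqrt{\max\{\bar Q(x),0\}}$. It uses $3mn$ evaluations.

\begin{lemma}\label{lem:conf}
For every $q$ there is a nonrandom function $b_q\ge0$ on $\X$, depending on $f$, with
\begin{equation}\label{eq:avg}
\sum_xq(x)b_q(x)^2\le u^2/H,
\end{equation}
such that, for each $x$, each of the following holds with probability at least $1-e^{-m/8}$:
\begin{itemize}
\item[(a)] $|\hat F_1(x)-F_1(x)|\le2u$;
\item[(b)] $r(x)-3u\le\rho(x)\le\tfrac32u+\sqrt{r(x)^2+10\max\{u^2,b_q(x)^2\}}$.
\end{itemize}
\end{lemma}

The lower bound in (b) does not involve $b_q$. The distribution $q$ decides where it is tight.

\subsection{Algorithms}
Algorithm~\ref{alg} groups the remaining designs into levels of estimated standard deviation and verifies one random pivot per level. There can be about $B/u$ levels, so verifying the pivots separately would be too costly. However, by Lemma~\ref{lem:conf}(b), a pivot with $\rho\approx\ell u$ tolerates $b_q^2\approx\ell u^2$. It therefore needs weight only $1/(H\ell)$, and these weights sum to at most one.

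\begin{algorithm}[h]
\caption{MVA-BO by screening and verification}\label{alg}
\begin{algorithmic}
\STATE Compute $\hat F_1$. Set $\A\leftarrow\X$ and $\mathcal P\leftarrow\emptyset$.
\FOR{at most $L$ rounds, while $\A\ne\emptyset$}
\STATE \emph{Screen:} $r\leftarrow\mathrm{SD}(q)$, where $q$ is uniform on $\A$.
\STATE Split $\A$ into levels $\A_\ell=\{x\in\A:(\ell-1)u\le r(x)<\ell u\}$, $\ell\ge1$.
\STATE Draw a pivot $z_\ell$ uniformly from each nonempty $\A_\ell$.
\STATE \emph{Verify:} $r'\leftarrow\mathrm{SD}(q')$, where $q'$ is supported on the pivots and $q'(z_\ell)\propto1/\ell$.
\FOR{each pivot with $r'(z_\ell)\le(\ell+8)u$}
\STATE Add $z_\ell$ to $\mathcal P$ and set $\hat F_2(z_\ell)=-\ell u$.
\STATE Remove from $\A$ all $x\in\A_\ell$ with $\hat F_1(x)\le\hat F_1(z_\ell)$.
\ENDFOR
\ENDFOR
\ENSURE $\mathcal P$ and the values $\hat F=(\hat F_1,\hat F_2)$ on $\mathcal P$.
\end{algorithmic}
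\end{algorithm}

\paragraph{Multi-task Scenario}
Return a maximizer $\hat x_\alpha$ of $\hat G_\alpha=\alpha\hat F_1+(1-\alpha)\hat F_2$ over $\mathcal P$. The weight may be chosen after sampling.

\paragraph{Multi-objective Scenario}
Return the set $\hat\Pi$ of points of $\mathcal P$ that are Pareto optimal in $\mathcal P$ for $\hat F$. In either scenario the output is arbitrary if $\mathcal P$ is empty.

\subsection{Extensions}
The same output solves the constrained problem for all thresholds (Appendix~\ref{app:cons}). Appendix~\ref{app:cont} treats a continuous design set.

\section{Theoretical Results}

All proofs are in Appendix~\ref{app:proofs}. The first theorem covers every kernel and distribution in our setup.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} uses at most
\[
(6L+1)mn\ \le\ c\,\frac{B^2+\sigma^2}{\epsilon^2}\,\bigl(K+\sqrt{KD}\bigr)\ln^2\frac{2|\X|}{\delta}
\]
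evaluations, where $c$ is an absolute constant. With probability at least $1-\delta$, the set $\hat\Pi$ is an $\epsilon$-accurate Pareto set and $\hat x_\alpha$ is $\epsilon$-accurate for all $\alpha\in[0,1]$.
\end{theorem}

For comparison with the benchmark, recall that
\[
\gamma_N=\max_{z_1,\dots,z_N\in\X\times\Omega}\tfrac12\ln\det\bigl(1+\sigma^{-2}[k(z_i,z_j)]_{i,j}\bigr),
\]
and put $\Gamma_N=1+2\gamma_N/(\sigma^2\ln(1+\sigma^{-2}))$.

\begin{corollary}\label{cor:gamma}
If $20B\sigma\sqrt{H\Gamma_N/N}\le\epsilon$, then $K,D\le\Gamma_N$, and Algorithm~\ref{alg} uses $O((\sigma^{-2}+B^{-2})N\ln^2(2|\X|/\delta))$ evaluations.
\end{corollary}

So the benchmark is met for every kernel, up to logarithms. The gain beyond it is polynomial in the \emph{Mat\'ern setting}. By this we mean that $d_1,d_2\ge1$, $\X\subset[0,1]^{d_1}$, $\Omega\subset[0,1]^{d_2}$, $p$ has a Lebesgue density bounded by $p_{\max}$, and $k$ is a Mat\'ern kernel on $\mathbb R^d$ with smoothness $\nu>0$.

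\begin{theorem}\label{thm:upper}
In the Mat\'ern setting, Algorithm~\ref{alg} uses at most
\[
c\,\epsilon^{-2-\kappa}H^{\kappa/2}\ln^2(2|\X|/\delta)
\]
evaluations, where $\kappa$ is given by \eqref{eq:kappa} and $c$ does not depend on $\epsilon$, $\delta$ or $\X$.
\end{theorem}

Call an algorithm \emph{non-adaptive} if it makes a fixed number of evaluations and chooses $x_t$ without using the values $y_1,\dots,y_{t-1}$. Examples are random sampling and uncertainty sampling with a fixed kernel.

\begin{theorem}\label{thm:lower}
In the Mat\'ern setting, consider the multi-objective scenario, or the multi-task scenario with a fixed $\alpha<1$. There are $c,\epsilon_0>0$, independent of $\X$, with the following property. Let $\epsilon\le\epsilon_0$, and let every point of $[0,1]^{d_1}$ be within $\ell^\infty$-distance $\epsilon^{2/(2\nu+d_2)}$ of $\X$. Suppose that an algorithm makes at most $T$ evaluations and that, for every $f$ with $\|f\|_{\Hk}\le B$, its output is $\epsilon$-accurate with probability at least $2/3$. Then:
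\begin{enumerate}
\item $T\ge c\,\epsilon^{-2-\kappa}$;
\item if the algorithm is non-adaptive, $T\ge c\,\epsilon^{-2-(2d_1+d_2)/(2\nu+d_2)}$.
\end{enumerate}
\end{theorem}

A grid of $O(\epsilon^{-\kappa_1})$ points satisfies the condition on $\X$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore match up to a power of $\ln(1/\epsilon)$. For all parameters,
\[
\kappa<\frac{2d_1+d_2}{2\nu+d_2}<\frac d\nu .
\]
Hence the benchmark is never optimal here. Adaptive sampling is also necessary, unlike for the simple regret of ordinary Mat\'ern bandits \cite{Vakili}.

The exponent has a phase transition. If $2\nu d_2\le d_1^2-d_2^2$, then $\kappa=\kappa_1$ and the term $K$ determines the rate. Otherwise the geometric mean $\sqrt{KD}$ does.

\section{Conclusion}
We bounded the cost of MVA-BO by $\tilde O((K+\sqrt{KD})/\epsilon^2)$ for general kernels, and showed that this gives the minimax exponent for all Mat\'ern kernels. The results are theoretical, and constants and logarithms have not been optimized. In particular, our bound has a factor $\ln^2|\X|$ that is absent from \cite{IIT}, and we claim no gain over the benchmark when $\gamma_T$ is polylogarithmic. The exact logarithmic factors and the case of unknown $p$ are left open.

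\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the bias and covariance of the two estimates. Put $v=VK/n\le u^2/25$.

\begin{lemma}\label{lem:mom}
Let $\hat f_0$ be a fine estimate and $\hat f_1$ a coarse estimate for $q$. For every $x$,
\begin{gather*}
\|S_x(\E\hat f_0-f)\|\le u,\qquad \|\mathrm{Cov}(S_x\hat f_0)\|\le v,\\
\|\mathrm{Cov}(S_x\hat f_1)\|\le3v,\qquad \tr\mathrm{Cov}(S_x\hat f_1)\le3VD/n .
\end{gather*}
Moreover $\sum_xq(x)\|S_x(\E\hat f_1-f)\|^2\le u^2/H$. All five bounds also hold with $A_x$ in place of $S_x$.
\end{lemma}

\begin{proof}
Let $\hat f=\hat f[\pi,\lambda']$ and $R=(\Sigma_\pi+\lambda')^{-1}$. We have $\E[y_t\phi(x_t,w_t)]=\Sigma_\pi f$ and $\E[y_t^2\mid x_t,w_t]\le V$. Therefore
\[
\E\hat f-f=-\lambda'Rf,\qquad
\mathrm{Cov}(\hat f)\preceq\frac VnR\Sigma_\pi R\preceq\frac VnR,
\]
and $\mathrm{Cov}(S_x\hat f)\preceq(V/n)S_xRS_x^*$. The operator $S_xRS_x^*$ has the same norm and trace as $R^{1/2}\Sigma_xR^{1/2}$.

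For the fine estimate, $\Sigma_x\preceq KR^{-1}$, so $\|S_xR^{1/2}\|^2\le K$. This gives the covariance bound. The squared bias is at most
\[
(\lambda/K)^2\,K\,\|R^{1/2}f\|^2\le\lambda B^2\le u^2 .
\]

For the coarse estimate, each of $\Sigma_q,\Sigma_{\pi_K},\Sigma_{\pi_D}$ is at most $3\Sigma_\pi$. Hence $\Sigma_x\preceq3KR^{-1}$, and \eqref{eq:KW} gives $\tr(\Sigma_xR)\le3D$. Also $R\Sigma_\pi R\preceq1/(4\lambda)$, so
\[
\sum_xq(x)\|\lambda S_xRf\|^2\le3\lambda^2\langle f,R\Sigma_\pi Rf\rangle\le\lambda B^2=u^2/H .
\]
An orthogonal projection increases none of these quantities, which gives the statement for $A_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
A random variable is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median of $m$ independent copies lies in the same interval with probability at least $1-e^{-m/8}$. By Lemma~\ref{lem:mom}, the estimate $\langle1,S_x\hat f_0\rangle$ of $F_1(x)$ has bias at most $u$ and standard deviation at most $u/5$. This proves (a).

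For (b), fix $x$ and write $g=A_xf$ and $\rho=\|g\|$. Let $e_i=A_x(\hat f_i-f)=\bar e_i+\xi_i$, where $\bar e_i=\E e_i$. The $\xi_i$ are independent and centered, and $\bar e_1=\bar e_2$. Define $b=b_q(x)=\|\bar e_1\|$. Then \eqref{eq:avg} holds by Lemma~\ref{lem:mom}. Expanding \eqref{eq:Q} gives
\[
Q=\rho^2+\langle2g+e_1+e_2,e_0\rangle-\langle e_1,e_2\rangle .
\]
Thus $\E Q=\rho^2-b^2+2\langle g+\bar e_1,\bar e_0\rangle$, and
\begin{equation}\label{eq:EQ}
|\E Q-\rho^2+b^2|\le2u(\rho+b).
\end{equation}
The centered part is
\[
Q-\E Q=2\langle g+\bar e_1,\xi_0\rangle+\langle\bar e_0-\bar e_1,\xi_1+\xi_2\rangle+\langle\xi_1+\xi_2,\xi_0\rangle-\langle\xi_1,\xi_2\rangle .
\]
Its four terms are uncorrelated. For $i\ne j$ we have $\E\langle\xi_i,\xi_j\rangle^2\le\|\mathrm{Cov}\,\xi_j\|\tr\mathrm{Cov}\,\xi_i$. We always take the trace on a coarse estimate, and obtain
\[
\mathrm{Var}\,Q\le4v(\rho+b)^2+6v(u+b)^2+15V^2KD/n^2 .
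\]
By the choice of $n$, $2\sqrt{\mathrm{Var}\,Q}\le u(\rho+b)+u(u+b)+u^2$. With \eqref{eq:EQ}, this shows that with probability at least $1-e^{-m/8}$,
\[
|\bar Q-\rho^2+b^2|\le3u\rho+4ub+2u^2 .
\]
Since $4ub-b^2\le4u^2$, we get $\bar Q\le\rho^2+3u\rho+6u^2\le(\rho+3u)^2$. This is the left inequality of (b). The right one follows from
\[
(\rho-\tfrac32u)^2\le r^2+b^2+4ub+\tfrac{17}4u^2\le r^2+10\max\{u^2,b^2\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cert}
With probability at least $1-\delta$:
\begin{itemize}
\item[(i)] every $z\in\mathcal P$ satisfies $\hat F_i(z)\le F_i(z)+15u$ for $i=1,2$;
\item[(ii)] for every $x\in\X$, some $z\in\mathcal P$ satisfies $F_i(x)\le\hat F_i(z)+4u$ for $i=1,2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal E_j$ be the event that Lemma~\ref{lem:conf}(a) holds for all $x$, and that (b) holds for all $x$ in all calls of the first $j$ rounds. Each call uses fresh data, so the lemma applies conditionally on the past. Hence $\Pr(\mathcal E_L^c)\le(2L+1)|\X|e^{-m/8}\le\delta/2$.

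\emph{Validity of the removals.} Consider round $j$ on $\mathcal E_j$. Every $x\in\A_\ell$ has
\begin{equation}\label{eq:level}
\rho(x)\ge r(x)-3u\ge(\ell-4)u .
\end{equation}
Nonempty levels therefore have $\ell\le B/u+4$, and the sum of their reciprocals is at most $H$. So $q'(z_\ell)\ge1/(H\ell)$, and \eqref{eq:avg} gives $b_{q'}(z_\ell)^2\le\ell u^2$. An accepted pivot thus satisfies
\[
\rho(z_\ell)\le\tfrac32u+u\sqrt{(\ell+8)^2+10\ell}\le(\ell+15)u .
\]
With (a), this proves (i). If $z_\ell$ removes $x$, then $F_1(x)\le\hat F_1(z_\ell)+2u$, and $F_2(x)\le\hat F_2(z_\ell)+4u$ by \eqref{eq:level}. So (ii) holds for every removed point.

\emph{Progress.} Call $x\in\A$ \emph{good} if $b_q(x)\le u$, where $q$ is uniform on $\A$. By \eqref{eq:avg} and $H>4$, at least $3|\A|/4$ points are good. On $\mathcal E_j$, a good pivot has $\rho(z_\ell)\le r(z_\ell)+5u\le(\ell+5)u$. Hence $r'(z_\ell)\le(\ell+8)u$, and the pivot is accepted. The round therefore removes at least
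\[
Z=\sum_{\ell:\ z_\ell\text{ good}}\bigl|\{x\in\A_\ell:\hat F_1(x)\le\hat F_1(z_\ell)\}\bigr|
\]
points on $\mathcal E_j$. We have $Z\le|\A|$ on every outcome.

Let $g_\ell$ be the number of good points of $\A_\ell$, and sort them by increasing $\hat F_1$. If the $i$th is the pivot, it contributes at least $i$ to $Z$. Conditionally on everything before the pivots are drawn, the expectation of $Z$ is thus at least
\[
\sum_{\ell:\A_\ell\ne\emptyset}\frac{g_\ell^2}{2|\A_\ell|}\ge\frac{(\sum_\ell g_\ell)^2}{2|\A|}\ge\frac{|\A|}4,
\]
by the Cauchy--Schwarz inequality. Let $N_j$ be the size of $\A$ after round $j$, with $N_j=0$ after termination. Then
\[
\E[N_j\mathbf 1_{\mathcal E_j}]\le\E[(N_{j-1}-Z)\mathbf 1_{\mathcal E_{j-1}}]\le\tfrac34\E[N_{j-1}\mathbf 1_{\mathcal E_{j-1}}].
\]
It follows that $\Pr(\mathcal E_L,\ N_L>0)\le|\X|e^{-L/4}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
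The mean estimate costs $mn$ evaluations and each round costs $6mn$. Both $L$ and $m$ are $O(\ln(2|\X|/\delta))$, which gives the count.

Assume (i) and (ii). Every point of $\mathcal P$ is weakly dominated for $\hat F$ by a point of $\hat\Pi$, so in (ii) we may take $z\in\hat\Pi$. Then (i) gives (P2) with tolerance $19u$. Suppose $\hat x\in\hat\Pi$ and $F_i(x)>F_i(\hat x)+19u$ for both $i$. The point $z$ in (ii) then satisfies $\hat F_i(z)>F_i(\hat x)+15u\ge\hat F_i(\hat x)$ for both $i$. This contradicts $\hat x\in\hat\Pi$, so (P1) holds. Finally, for every $x$ and $\alpha$,
\[
G_\alpha(x)\le\hat G_\alpha(z)+4u\le\hat G_\alpha(\hat x_\alpha)+4u\le G_\alpha(\hat x_\alpha)+19u .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gamma}}
For $z_1,\dots,z_N\in\X\times\Omega$ put $U_t=\sigma^2+\sum_{i<t}\phi(z_i)\otimes\phi(z_i)$. The Gaussian process posterior variance at $z_t$ is $\sigma^2\langle\phi(z_t),U_t^{-1}\phi(z_t)\rangle$. The sum of these variances over $t\le N$ is at most $2\gamma_N/\ln(1+\sigma^{-2})$ \cite[Lemma 5.3 and the proof of Lemma 5.4]{SKKS}.

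Draw the $z_t$ independently from $\pi\otimes p$, so that $\E U_t\preceq N\Sigma_\pi+\sigma^2$. The identity $\langle\phi,U^{-1}\phi\rangle=\sup_g\{2\langle g,\phi\rangle-\langle g,Ug\rangle\}$ and the independence of $z_t$ and $U_t$ give
\[
\E\langle\phi(z_t),U_t^{-1}\phi(z_t)\rangle\ge\tr\bigl(\Sigma_\pi(N\Sigma_\pi+\sigma^2)^{-1}\bigr).
\]
Summing over $t$ yields $D(\lambda_N)\le\Gamma_N$, where $\lambda_N=\sigma^2/N$.

The hypothesis says that $\Gamma_N\lambda_N\le\lambda$. Hence $D\le D(\lambda_N)\le\Gamma_N$. Apply \eqref{eq:KW} at $\lambda_N$ and bound the operator norm by the trace. This gives a $\pi$ with $\Sigma_x\preceq\Gamma_N(\Sigma_\pi+\lambda_N)\preceq\Gamma_N\Sigma_\pi+\lambda$ for all $x$, so $K\le\Gamma_N$. Substituting $\Gamma_N\le N\lambda/\sigma^2$ in Theorem~\ref{thm:main} gives the count. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
From now on, $\lesssim$ and $\asymp$ hide constants that do not depend on $\epsilon$, $\delta$, $\X$ or the cube sizes. Put
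\[
s=\nu+d/2,\qquad s_1=s-d_1/2,\qquad\text{so that}\quad\kappa_1=d_1/s_1,\quad\kappa_2=d/s<2 .
\]
We use the following standard fact \cite[Chapter 10]{Wendland}. The Mat\'ern RKHS on a subset of $\mathbb R^d$ consists of the restrictions of functions in the $L^2$-Sobolev space $W^s(\mathbb R^d)$. Its norm is equivalent to the least Sobolev norm of an extension, with constants independent of the subset.

\begin{lemma}\label{lem:nodes}
Let $d'\in\{d_1,d\}$, let $E\subset[0,1]^{d'}$ be compact and nonempty, and let $0<h\le1$. There is a set $\mathcal Z\subset E$ with $|\mathcal Z|\lesssim h^{-d'}$ and the following property. For each $z\in E$ there are $O(1)$ distinct points $z_j\in\mathcal Z$ and weights $|c_j|\le1$ such that $M(\xi)=e^{i\xi\cdot z}-\sum_jc_je^{i\xi\cdot z_j}$ satisfies
\[
\int_{\mathbb R^{d'}}|M(\xi)|^2|\xi|^{-2s}\,\mathrm d\xi\lesssim h^{2s-d'} .
\]
\end{lemma}

\begin{proof}
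Cover $E$ by $O(h^{-d'})$ closed cubes of side $h$ that meet $E$. For each cube $C$, take a basis $(P_i)$ of the restrictions to $E\cap C$ of polynomials of degree less than $\lceil s\rceil$. Choose equally many points $z_j\in E\cap C$ maximizing $|\det(P_i(z_j))|$; the maximum is positive. Let $\mathcal Z$ collect these points over all cubes.

By Cramer's rule, each $z\in E\cap C$ has weights $|c_j|\le1$ with $P(z)=\sum_jc_jP(z_j)$ for all such polynomials $P$. Taylor's formula then gives $|M(\xi)|\lesssim\min\{1,(h|\xi|)^s\}$. Integrate separately over $|\xi|\le1/h$ and $|\xi|>1/h$, using $2s>d'$.
\end{proof}

\emph{Bound on $K$.} Apply the lemma to $E=\X$, and let $x_j,c_j$ be the nodes and weights for $x$. Extend $g\in\Hk$ to $W^s(\mathbb R^d)$ with comparable norm, and let $\tilde g(\xi,\omega)$ be the Fourier transform of the extension. The function $\Delta=g(x,\cdot)-\sum_jc_jg(x_j,\cdot)$ has Fourier transform proportional to $\int\tilde g(\xi,\omega)M(\xi)\,\mathrm d\xi$. Plancherel's theorem and the Cauchy--Schwarz inequality give
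\[
\|\Delta\|_{L^2(p)}^2\lesssim p_{\max}\,h^{2s_1}\iint|\xi|^{2s}|\tilde g|^2\,\mathrm d\xi\,\mathrm d\omega\lesssim h^{2s_1}\|g\|_{\Hk}^2 .
\]
With $\pi$ uniform on $\mathcal Z$, it follows that
\[
\|S_xg\|^2\lesssim\sum_j\|S_{x_j}g\|^2+h^{2s_1}\|g\|_{\Hk}^2\lesssim h^{-d_1}\langle g,\Sigma_\pi g\rangle+h^{2s_1}\|g\|_{\Hk}^2 .
\]
Taking $h$ to be a small constant times $\lambda^{1/(2s_1)}$ gives $K\lesssim\lambda^{-\kappa_1/2}$.

\emph{Bound on $D$.} Apply the lemma to $E=\X\times\Omega$. Fourier inversion and the Cauchy--Schwarz inequality give $|g(z)-\sum_jc_jg(z_j)|\lesssim h^\nu\|g\|_{\Hk}$. So every $\phi(z)$ is within $O(h^\nu)$ of the span of $\phi(\mathcal Z)$. The operator $\Sigma_\pi(\Sigma_\pi+\lambda)^{-1}$ is at most $1$ and at most $\Sigma_\pi/\lambda$. Use the first bound on that span and the second on its orthogonal complement. For every $\pi$ we get
\[
\tr\bigl(\Sigma_\pi(\Sigma_\pi+\lambda)^{-1}\bigr)\lesssim h^{-d}+h^{2\nu}/\lambda .
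\]
Taking $h=\lambda^{1/(2s)}$ gives $D\lesssim\lambda^{-\kappa_2/2}$.

Thus $K+\sqrt{KD}\lesssim\lambda^{-\kappa/2}\lesssim\epsilon^{-\kappa}H^{\kappa/2}$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We give each wide cell of designs its own random pattern in $w$, and cancel the pattern on one narrow cube. The first lemma shows that this cancellation is hard to detect, even adaptively.

\begin{lemma}\label{lem:tv}
Let $\Omega_1,\dots,\Omega_J\subset\Omega$ be disjoint, each of probability at most $\bar p$, and let $I\subset C\subset\X$. Let $a,a':\X\times\Omega\to[-A,A]$, with $A\le1$, vanish outside $C\times\bigcup_j\Omega_j$ and coincide outside $I\times\Omega$. Draw $\theta$ uniformly from $\{\pm1\}^J$, and put $\theta(w)=\theta_j$ on $\Omega_j$ and $\theta(w)=0$ elsewhere.

Fix a function $f_*$ and an algorithm with at most $T$ evaluations. Let $P$ and $P'$ be the laws of its data and output, averaged over $\theta$, for $f=f_*+\sigma\theta a$ and $f=f_*+\sigma\theta a'$. Let $N_C$ and $N_I$ count its queries in $C$ and $I$. For all $n_C,n_I>0$ and an absolute constant $c$,
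\[
\TV(P,P')\le P(N_C>n_C\text{ or }N_I>n_I)+c\sqrt{\min\{A^2n_I,\ A^4n_I(1+\bar pn_C)\}} .
\]
\end{lemma}

\begin{proof}
Halt the algorithm just before a query that would make $N_C>n_C$ or $N_I>n_I$, and record whether this happens. For any event $\mathcal E$, the difference $P(\mathcal E)-P'(\mathcal E)$ is at most the $P$-probability of halting plus the total variation distance for the halted algorithm. By Pinsker's inequality, it suffices to bound $\KL(P\|P')$ by a constant times the minimum when $N_C\le n_C$ and $N_I\le n_I$ always hold.

For fixed $\theta$, only queries in $I$ contribute, each at most $2A^2$. Convexity gives $\KL(P\|P')\le2A^2n_I$.

For the second bound, put $Y_t=(y_t-f_*(x_t,w_t))/\sigma$, $a_t=a(x_t,w_t)$ and $a'_t=a'(x_t,w_t)$. Given the data before step $t$, the signs are independent under $P$, with means
\[
\mu_{t,j}=\tanh\Bigl(\sum_{i<t:\ w_i\in\Omega_j}a_iY_i\Bigr).
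\]
Under $P'$ the means $\mu'_{t,j}$ are given by the same formula with $a'$. Given also $x_t$ and $w_t\in\Omega_j$, the densities of $Y_t$ relative to $\mathcal N(0,1)$ are $\mathcal L_{a_t,\mu_{t,j}}$ and $\mathcal L_{a'_t,\mu'_{t,j}}$, where
\[
\mathcal L_{a,\mu}(y)=e^{-a^2/2}\bigl(\cosh(ay)+\mu\sinh(ay)\bigr).
\]
For $|a|\le A\le1$ and $|\mu|,|\mu'|\le1$,
\begin{gather*}
\mathcal L_{a,\mu}(y)\ge e^{-1/2-|y|},\qquad
|\mathcal L_{a,\mu}(y)-\mathcal L_{a,\mu'}(y)|\le A|\mu-\mu'|e^{|y|},\\
|\mathcal L_{a,\mu}(y)-1|\le(A|\mu|+A^2)e^{|y|}.
\end{gather*}
Bound the conditional KL divergence by the $\chi^2$-divergence. It is $O(A^2(\mu_{t,j}-\mu'_{t,j})^2)$ if $x_t\in C\setminus I$, and $O(A^2\mu_{t,j}^2+A^2(\mu'_{t,j})^2+A^4)$ if $x_t\in I$. It is zero if $x_t\notin C$ or $w_t\notin\bigcup_j\Omega_j$. Now average over $w_t$, which is independent of $x_t$ and the past. The chain rule gives
\begin{align}
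\KL(P\|P')\lesssim{}&\bar pA^2n_C\,\E_P\max_t\|\mu_t-\mu'_t\|_2^2\notag\\
&+\bar pA^2n_I\,\E_P\max_t\bigl(\|\mu_t\|_2^2+\|\mu'_t\|_2^2\bigr)+A^4n_I .\label{eq:chain}
\end{align}

Let $(c_i)$ be one of the sequences $(a_i-a'_i)$, $(a_i)$, $(a'_i)$. Then $|c_i|\le2A$, and at most $n_*$ terms are nonzero, where $n_*=n_I$ in the first case and $n_*=n_C$ in the others. Under $P$ we have $Y_i=\eta_i/\sigma+\theta(w_i)a_i$. Accordingly, split
\[
U_{t,j}=\sum_{i<t:\ w_i\in\Omega_j}c_iY_i=M_{t,j}+\Delta_{t,j}
\]
into its noise and signal parts. The vector $M_t$ is a martingale, so Doob's inequality gives $\E_P\max_t\|M_t\|_2^2\le16A^2n_*$. Also $\|\Delta_t\|_1\le2A^2n_*$. Hence
\[
\E_P\max_t\sum_j\min\{2,|U_{t,j}|\}^2\le\E_P\max_t\bigl(2\|M_t\|_2^2+4\|\Delta_t\|_1\bigr)\le40A^2n_* .
\]
Since $|\tanh y-\tanh y'|\le\min\{2,|y-y'|\}$, the two expectations in \eqref{eq:chain} are at most $40A^2n_I$ and $80A^2n_C$. Therefore $\KL(P\|P')\lesssim A^4n_I(1+\bar pn_C)$.
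\end{proof}

Below, cubes are open. The \emph{core} of a cube is the closed concentric cube of half its side, and its \emph{double} is the concentric cube of twice its side. For a cube $C$, let $\chi_C$ be a rescaled copy of a fixed smooth function, with values in $[0,1]$, supported in $C$ and equal to one on the core.

\begin{lemma}\label{lem:bumps}
There is a smooth, compactly supported $g_*$ on $\mathbb R^{d_2}$ with $\E g_*=0$ and $\E g_*^2=1$ such that the following holds for all small $h$ with $1/h\in\mathbb N$. There are $J\asymp h^{-d_2}$ smooth functions $\psi_j$ with
\[
\E\psi_j=0,\qquad\E\psi_j^2=1/J,\qquad|\partial^\beta\psi_j|\lesssim h^{-|\beta|}\quad(|\beta|\le\lceil s\rceil).
\]
Their supports lie in $[-1,2]^{d_2}$, have probability $O(h^{d_2})$, and are disjoint from each other and from the support of $g_*$.
\end{lemma}

\begin{proof}
Since the density is bounded, some cube $U$ has positive probability while its double has probability at most $1/4$. It contains two disjoint balls of positive probability. A combination of bumps on these balls gives $g_*$.

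Divide $[0,1]^{d_2}$ into cubes of side $h$. Discard those of probability less than $h^{d_2}/2$ and those whose doubles meet $U$. For small $h$ this discards mass at most $3/4$, so at least $h^{-d_2}/(4p_{\max})$ cubes remain. Keep the largest of the $2^{d_2}$ classes defined by the parities of the cube indices. Its cubes have disjoint doubles.

Group these doubles in pairs $(C,C')$, dropping one if necessary. For each pair put $\psi_j=c_j\chi_C-c'_j\chi_{C'}$, with $c_j,c'_j>0$ determined by the two moment conditions. The expectations of $\chi_C$, $\chi_{C'}$ and their squares all lie between $h^{d_2}/2$ and $p_{\max}(2h)^{d_2}$. Hence $c_j,c'_j\asymp1$.
\end{proof}

Put $g_\theta=\sum_j\theta_j\psi_j$ and $\psi=\sum_j\psi_j$. For every sign vector $\theta$, the functions $g_\theta$ and $g_*$ are centered and orthonormal in $L^2(p)$.

\paragraph{Reduction to testing}
In the multi-task scenario set $\tau=10\epsilon/(1-\alpha)$ and $\iota=0$. In the multi-objective scenario set $\tau=10\epsilon$ and $\iota=1$. Fix a reference cube $C_0$ whose core meets $\X$. Consider functions with
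\[
F_1=-\iota\tau\chi_{C_0}\ \text{ on }\X,\qquad\rho=\tau(1-\chi_{C_0}/2)\ \text{ on }\X\cap C_0 .
\]
Such a function has \emph{type 0} if $\rho\ge\tau/\sqrt2$ on $\X\setminus C_0$. It has \emph{type 1} if $\rho(x^\circ)=0$ for some $x^\circ\in\X\setminus C_0$.

\begin{lemma}\label{lem:test}
Let $P_0$ and $P_1$ be the laws of the data and output of the algorithm in Theorem~\ref{thm:lower} under mixtures of functions of type 0 and type 1, respectively, all of norm at most $B$. Then $\TV(P_0,P_1)\ge1/3$.
\end{lemma}

\begin{proof}
Let $\mathcal Y=\{x\in\X:\chi_{C_0}(x)\ge4/5\}$. In both scenarios an accurate output contains a point with $\rho\le\min\rho+\tau/10$. For type 0 we have $\min\rho=\tau/2$, so this point lies in $\mathcal Y$.

For type 1, an accurate output avoids $\mathcal Y$. In the multi-task scenario this holds because $\min\rho=0$ and $\rho\ge\tau/2$ on $\mathcal Y$. In the multi-objective scenario it follows from (P1), because $F(x^\circ)=(0,0)$ while $F_1\le-8\epsilon$ and $F_2\le-5\epsilon$ on $\mathcal Y$. So the output meets $\mathcal Y$ with probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_1$.
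\end{proof}

\paragraph{Scales and norms}
Let $\Lambda\ge4$ be a constant to be chosen. For small $\epsilon$, take reciprocals of integers $h,h_0$ with
\[
\Lambda\epsilon^{1/s}\le h\le2\Lambda\epsilon^{1/s},\qquad
\Lambda\epsilon^{1/s_1}\le h_0\le2\Lambda\epsilon^{1/s_1}.
\]
Since $s_1<s$, we may assume $h_0\le h/4$. By the condition on $\X$, the core of every cube in $[0,1]^{d_1}$ of side at least $h_0$ meets $\X$.

Suppose a smooth $g$ satisfies $|\partial^\beta g|\lesssim\zeta^{-|\beta|}$ for $|\beta|\le\lceil s\rceil$, where $0<\zeta\le1$. Interpolation between $L^2$ and $W^{\lceil s\rceil}$ gives
\begin{equation}\label{eq:sob}
\|g\|_{W^s}\lesssim\mathrm{vol}(\mathrm{supp}\,g)^{1/2}\,\zeta^{-s}.
\end{equation}
We apply this after multiplying by a fixed smooth cutoff equal to one on $[0,1]^d$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Divide $[0,1]^{d_1}$ into cubes of side $h$. Let one be $C_0$, and call the other $N\asymp h^{-d_1}$ cubes \emph{cells}. In the core of each cell place $N'=\lfloor h/(2h_0)\rfloor^{d_1}$ disjoint cubes $I$ of side $h_0$. Write $C(I)$ for the cell containing $I$. Note that $NN'\asymp h_0^{-d_1}$.

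Use Lemma~\ref{lem:bumps} at scale $h$, and draw an independent uniform sign vector $\theta_C$ for each cell. Define
\begin{align*}
f^0(x,w)&=\tau\sum_C\chi_C(x)g_{\theta_C}(w)
+\tau\Bigl(1-\sum_C\chi_C(x)-\tfrac12\chi_{C_0}(x)\Bigr)g_*(w)-\iota\tau\chi_{C_0}(x),\\
f^I(x,w)&=f^0(x,w)-\tau\chi_I(x)g_{\theta_{C(I)}}(w),
\end{align*}
where the sums run over cells. Outside $C_0$, the function $f^0$ has $\rho^2=\tau^2(\chi^2+(1-\chi)^2)\ge\tau^2/2$, with $\chi=\sum_C\chi_C$. So $f^0$ has type 0. The function $f^I$ vanishes when $x$ is in the core of $I$, so it has type 1. By \eqref{eq:sob},
\[
\|f^0\|_{\Hk}\lesssim\tau h^{-s}\lesssim\Lambda^{-s},\qquad
\|f^I-f^0\|_{\Hk}\lesssim\tau h_0^{d_1/2-s}\lesssim\Lambda^{-s_1},
\]
with constants independent of $\Lambda$. Fix $\Lambda$ so large that all these functions have norm at most $B$.

Let $P_0$ and $P_I$ be the corresponding laws, averaged over the signs. Put $n_C=12T/N$ and $n_I=12T/(NN')$. By Markov's inequality and averaging over $I$, some $I$ satisfies
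\[
P_0(N_C>n_C\text{ or }N_I>n_I)\le1/6,\qquad C=C(I).
\]
Condition on the signs of the other cells. Apply Lemma~\ref{lem:tv} with $\Omega_j=\Omega\cap\mathrm{supp}\,\psi_j$ and
\[
a=\tau\chi_C\psi/\sigma,\qquad a'=\tau(\chi_C-\chi_I)\psi/\sigma .
\]
Here $\bar p\lesssim h^{d_2}$ and $A\lesssim\epsilon$, so $A\le1$ for small $\epsilon$. Average over the other signs, using convexity of total variation. Lemma~\ref{lem:test} then gives
\[
\min\{\epsilon^2n_I,\ \epsilon^4n_I(1+h^{d_2}n_C)\}\gtrsim1 .
\]
We have $n_I\lesssim T\epsilon^{\kappa_1}$ and $h^{d_2}n_C\lesssim T\epsilon^{\kappa_2}$. The first entry of the minimum gives $T\gtrsim\epsilon^{-2-\kappa_1}$. The second gives $T\gtrsim\epsilon^{-4-\kappa_1}$ or $T^2\gtrsim\epsilon^{-4-\kappa_1-\kappa_2}$. Since $\kappa_2<2$, both imply $T\gtrsim\epsilon^{-2-(\kappa_1+\kappa_2)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
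Divide $[0,1]^{d_1}$ into cubes of side $h_0$, and let one be $C_0$. The law of the queries does not depend on $f$. So another cube $I$ has $\E N_I\le T/(h_0^{-d_1}-1)$ for all $f$. Use Lemma~\ref{lem:bumps} at scale $h_0$, and put
\[
f^1=\tau\bigl(1-\chi_I-\tfrac12\chi_{C_0}\bigr)g_*-\iota\tau\chi_{C_0},\qquad
f^0=f^1+\tau\chi_Ig_\theta .
\]
Then $f^1$ has type 1 and $f^0$ has type 0. Each differs from $\tau g_*$ only for $x\in I\cup C_0$. By \eqref{eq:sob} their norms are $O(\tau+\tau h_0^{-s_1})$, which is at most $B$ for large $\Lambda$ and small $\epsilon$.

Apply Lemma~\ref{lem:tv} with $C=I$, $a=\tau\chi_I\psi/\sigma$, $a'=0$ and $n_C=n_I=6T/(h_0^{-d_1}-1)$. Lemma~\ref{lem:test} gives $\epsilon^4n_I(1+h_0^{d_2}n_I)\gtrsim1$. Since $d_2<2s_1$, this implies $n_I\gtrsim\epsilon^{-2-d_2/(2s_1)}$. Hence $T\gtrsim\epsilon^{-2-(2d_1+d_2)/(2s_1)}$, and $2s_1=2\nu+d_2$.
\end{proof}

\section{Extension to Constraint Optimization Problem}\label{app:cons}
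Let $x^*$ maximize $F_1$ subject to $F_2\ge t_0$, for any feasible threshold $t_0$. Return a maximizer $\hat x$ of $\hat F_1$ over $\{z\in\mathcal P:\hat F_2(z)\ge t_0-4u\}$. On the event of Lemma~\ref{lem:cert}, this set contains the point that (ii) assigns to $x^*$. By (i),
\[
F_1(\hat x)\ge F_1(x^*)-19u,\qquad F_2(\hat x)\ge t_0-19u .
\]
So the constrained problem of \cite{IIT} is solved to accuracy $\epsilon$ for all feasible thresholds, with no further evaluations.

\section{Extension to Continuous Set}\label{app:cont}
Consider the Mat\'ern setting with $\X=[0,1]^{d_1}$. By Sobolev embedding, $f$ is H\"older continuous with exponent $\min\{\nu,1\}/2$ and constant $O(B)$. Both objectives are $1$-Lipschitz functions of $f(x,\cdot)\in L^2(p)$. Hence there is a grid of size polynomial in $1/\epsilon$ such that rounding to it changes each $F_i$ by at most $u$.

Run Algorithm~\ref{alg} on this grid. The proof of Theorem~\ref{thm:main} gives accuracy $19u$ on the grid in both scenarios, and therefore accuracy $20u=\epsilon$ on $\X$. The constant in Theorem~\ref{thm:upper} does not depend on the grid, and the proof of Theorem~\ref{thm:lower} does not use finiteness of $\X$. The minimax sample complexity on $[0,1]^{d_1}$ is therefore $\tilde\Theta(\epsilon^{-2-\kappa})$, both for the Pareto set and for every fixed weight $\alpha<1$.

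\end{document}
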